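# Monotonicity of Learning from Pairwise Comparisons, by Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a random utility model is fitted to pairwise comparisons, an extra win of $a$ over $b$ ought to favor $a$ and disfavor $b$ relative to every alternative. Noothigattu, Peters, and Procaccia proved that the maximum likelihood estimator (MLE) behaves this way when the model's CDF is strictly monotonic, log-concave, and differentiable. We give a short, self-contained proof. We clip the change in utilities to the interval in which it is supposed to lie, and show that clipping loses no likelihood. This proves the claims about $a$ and $b$ together, without calculus or case distinctions. It also shows that log-concavity is the only one of the three hypotheses that is needed.

## 1 Introduction

A century ago, Thurstone [10] explained inconsistent comparative judgments by supposing that people perceive utilities with noise. Estimating those utilities by maximum likelihood is now a standard way to aggregate preferences, and Noothigattu, Peters, and Procaccia [8] examined it through the axioms of social choice. Their main result [8, Theorem 4.2] is that the MLE satisfies a strong form of monotonicity.

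Their proof partitions the alternatives by the direction in which they move relative to $a$, and locates $b$ in the partition by a preliminary argument. It then splits the log-likelihood into five sums and compares the cross terms by integrating derivatives. The claim about $b$ follows from a symmetric argument. This leads to our question:

> *Can the entire monotonicity axiom be obtained from one comparison of likelihoods, in which all pairs of alternatives are treated alike?*

### 1.1 Why Look for Another Proof?

The property continues to be used. For example, Holliday et al. [7] rely on its Bradley–Terry case to show that the voting rule behind direct preference optimization is monotonic.

The other proofs we know of concern particular families of models. González-Díaz et al. [6] treat Bradley–Terry through the special form of its likelihood equations. Fageot et al. [4, 5] treat generalized Bradley–Terry models with Gaussian priors, by differentiating the optimality conditions and studying inverses of diagonally dominant matrices. These results do not cover the Thurstone–Mosteller model. Moreover, the hypotheses of [8] do not provide the Hessian that the latter method uses.

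### 1.2 Our Results

We prove the monotonicity theorem for every log-concave CDF (Theorem 3.2). The complete proof, in Appendix A, invokes no outside result. Informally, it consists of two observations about a clipped version of the change in utilities:

- *Old comparisons:* Adding the clipped change to the old MLE and subtracting it from the new MLE cannot decrease the sum of their log-likelihoods.
- *New comparisons:* The clipped change widens the lead of $a$ over $b$ at least as much as the true change does.

The technique has clear precedents. Trading coordinates between two optimizers is the method of Topkis [11] for monotone comparative statics. It also underlies the proof in [8], whose two hybrid vectors are the coordinatewise maximum and minimum of the MLEs. The first observation is a finite instance of a contraction inequality for nonlinear Dirichlet forms, which goes back to Bénilan and Picard [2]; see also [1, 3, 9]. Yang and Ma [12] use truncation to bound the estimation error of the Bradley–Terry MLE.

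What we add is the choice of clipping interval: its endpoints are the changes in the utilities of $b$ and $a$ themselves. An argument based on maxima and minima, even when streamlined through supermodularity, proves one half of the axiom at a time, with a different normalization for each. Our clipped vector satisfies both halves by construction.

## 2 Model

We follow the notation of [8]. There is a finite set $\mathcal X$ of alternatives. A *dataset* $\#$ records, for distinct $x,y\in\mathcal X$, the number $\#\{x\succ y\}\ge 0$ of wins of $x$ over $y$.

Under a *random utility model* with utilities $\beta\in\mathbb R^{\mathcal X}$, alternative $x$ beats $y$ with probability $F(\beta_x-\beta_y)$. Here $F:\mathbb R\to[0,1]$ is non-decreasing, has limits $0$ and $1$, and satisfies $F(t)+F(-t)=1$. Write $G=\log F$, with $\log 0=-\infty$. We call $F$ *log-concave* if $G$ is concave. The log-likelihood is

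$$\mathcal L(\beta)=\sum_{(x,y)}\#\{x\succ y\}\,G(\beta_x-\beta_y),$$

where the sum ranges over the pairs with positive count.

An *MLE* is a maximizer of $\mathcal L$. Its log-likelihood is finite, since it lies between $\mathcal L(0)$ and $0$, and $F(0)=1/2$. Adding a constant to all utilities leaves $\mathcal L$ unchanged, so we may fix the utility of any one *reference alternative* at $0$. Uniqueness of the MLE is understood up to such shifts.

## 3 Monotonicity

Further wins of $a$ over $b$ can move the estimated utility of every alternative. The axiom asks that no alternative gain on $a$, and that none lose ground to $b$.

**Definition 3.1** (Monotonicity [8])**.** *Let $\tilde\#$ be obtained from $\#$ by increasing $\#\{a\succ b\}$ by some $\alpha>0$, and let $\#$ and $\tilde\#$ have unique MLEs $\hat\beta$ and $\tilde\beta$, respectively. Monotonicity holds if, in every such situation and for every $x\in\mathcal X$,*

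$$\tilde\beta_a-\tilde\beta_x\ \ge\ \hat\beta_a-\hat\beta_x\qquad\text{and}\qquad\tilde\beta_b-\tilde\beta_x\ \le\ \hat\beta_b-\hat\beta_x .$$

**Theorem 3.2.** *Monotonicity holds for every random utility model in which $F$ is log-concave.*

This contains Theorem 4.2 of [8], which additionally assumes that $F$ is strictly monotonic and differentiable.

To see the idea, consider the change $d=\tilde\beta-\hat\beta$. The axiom says exactly that $d_b\le d_x\le d_a$ for all $x$. We force these inequalities by capping every coordinate of $d$ at $d_a$ and then raising it to at least $d_b$. Call the result $e$. On each pair of alternatives, the utility gaps under $\hat\beta+e$ and $\tilde\beta-e$ have the same sum as the gaps under $\hat\beta$ and $\tilde\beta$, but are no further apart. A concave function can only gain from this. Since $\tilde\beta-e$ cannot beat $\hat\beta$ on the old data, $\hat\beta+e$ must fit the old data at least as well as $\tilde\beta$. It also fits the added comparisons at least as well, so it is the new MLE, and clipping changed nothing. Appendix A gives the formal proof.

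## 4 Discussion

Each assumption has one role. Concavity of $G$ handles the old comparisons, the fact that $G$ is non-decreasing handles the new ones, and uniqueness identifies $\hat\beta+e$ with $\tilde\beta$. Thus the theorem also covers models such as $F(t)=\max\{0,\min\{\tfrac12+t,1\}\}$, which is neither strictly monotonic nor differentiable.

Uniqueness enters only at the last step, so the proof also says what happens without it. As long as the enlarged dataset has an MLE, every MLE $\hat\beta$ of the original dataset can be matched with an MLE of the enlarged one, namely $\hat\beta+e$, so that all the inequalities of Definition 3.1 hold simultaneously.

## A Proof of Theorem 3.2

Take $b$ as the reference, so that $\hat\beta_b=\tilde\beta_b=0$, and let $d=\tilde\beta-\hat\beta$. We must show that $0\le d_x\le d_a$ for all $x$. Define

$$e_x=\max\{0,\min\{d_x,d_a\}\},\qquad p=\hat\beta+e,\qquad q=\tilde\beta-e .$$

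Since $0\le e_x\le e_a$ for all $x$, it suffices to show that $e=d$, that is, $p=\tilde\beta$.

Fix a pair $(x,y)$, and write $s=\hat\beta_x-\hat\beta_y$ and $t=\tilde\beta_x-\tilde\beta_y$. The map $z\mapsto\max\{0,\min\{z,d_a\}\}$ is non-decreasing and does not increase distances, so $e_x-e_y=\lambda(d_x-d_y)=\lambda(t-s)$ for some $\lambda\in[0,1]$. By concavity,

$$G(p_x-p_y)+G(q_x-q_y)=G\big((1-\lambda)s+\lambda t\big)+G\big(\lambda s+(1-\lambda)t\big)\ \ge\ G(s)+G(t).$$

Summing with weights $\#\{x\succ y\}$ gives $\mathcal L(p)+\mathcal L(q)\ge\mathcal L(\hat\beta)+\mathcal L(\tilde\beta)$. As $\mathcal L(\hat\beta)$ is the finite maximum of $\mathcal L$, it follows that $\mathcal L(p)\ge\mathcal L(\tilde\beta)$.

Next, $e_a\ge d_a$ and $e_b=0$, so $p_a\ge\tilde\beta_a$ and $p_b=\tilde\beta_b=0$. Since $G$ is non-decreasing,

$$\mathcal L(p)+\alpha\,G(p_a-p_b)\ \ge\ \mathcal L(\tilde\beta)+\alpha\,G(\tilde\beta_a-\tilde\beta_b).$$

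The two sides are the log-likelihoods of $p$ and $\tilde\beta$ for the dataset $\tilde\#$, whose unique MLE with reference $b$ is $\tilde\beta$. Hence $p=\tilde\beta$. $\square$
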